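\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\mc{\mathcal}
\def\one{\mathbf{1}}
\newcommand{\nG}[1]{\lVert #1\rVert_{\mathcal{G}}}

\begin{document}
\begin{frontmatter}

\title{All-Time Feasible CPU Scheduling over Lossy Networks:
The Exact Trade-off between Imbalance and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The co-optimization algorithm of Doostmohammadian, Gabidullina and Rabiee keeps the assigned CPU resources equal to the demand at all times, so it may be stopped at any moment. This relies on the two ends of a link using it simultaneously. We determine how much of the guarantee survives when a packet can be lost without its sender's knowledge. Suppose the resource-demand imbalance must never exceed $\delta$. On every strongly connected network of diameter $D$, and for every instance, reaching the optimal schedule takes $r^*/\delta+O(D)$ rounds when no packet is actually lost. Here $r^*$ is the earth mover's distance between the initial and the optimal schedule, averaged over the two directions if the network is directed. The lower bound holds for all algorithms, with packets of any size. One algorithm attains it, and is optimal at all termination times up to $O(D)$ rounds and a cost term of order $\delta$. If nodes may change their loads only on receiving a packet, as in Laplacian-gradient schemes, then not knowing the termination time costs a further worst-case factor of exactly $3.591\ldots$ on undirected networks. For time-varying directed networks we characterize exactly the schedules reachable in a given number of rounds.
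\end{abstract}

\begin{highlights}
\item Tolerated imbalance times convergence time equals a transport distance.
\item The bounds match on every instance and every strongly connected network.
\item Any-time termination slows message-driven algorithms by the root of $c\ln c=c+1$.
\item Reachable schedules on time-varying networks are described exactly by flows.
\end{highlights}

\begin{keyword}
Computing resource scheduling \sep all-time feasibility \sep packet loss \sep lower bounds \sep optimal transport
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec_intro}
Servers that train a model together must also divide the computing load among themselves, and they keep working while the division is revised. It is therefore desirable that the assigned resources match the demand throughout the revision. Doostmohammadian, Gabidullina and Rabiee \cite{source} obtain this property, called \textit{all-time feasibility}, for joint CPU scheduling and machine learning (ML) over switching networks with log-quantized links. They point out that it permits termination at any time, and they list directed networks and loss of communication as open directions. Their feasibility proof cancels each transfer against the opposite transfer at the other end of the link. The cancellation fails if a packet arrives in one direction and is lost in the other. This raises the question of \textit{how fast any algorithm can reschedule the load if the balance has to hold whichever packets are lost}.

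Sum-preserving gradient methods over reliable links are studied in \cite{xiao,cherukuri}, and quantized CPU scheduling in \cite{rikos}. Extensions to lossy links retain feasibility by assuming that both ends learn of every drop \cite{lossy}, that the weights stay symmetric \cite{linkfail}, or that the surviving links form a weight-balanced graph \cite{lowbit}. Running sums \cite{running} and the demarcation protocol \cite{demarcation} avoid such assumptions, but part of the resource is then in transit and assigned to no node. In distributed computing, the two-generals argument \cite{akkoyunlu,gray} rules out certain agreement over lossy links. Varghese and Lynch \cite{varghese} prove the closest quantitative result: the best probability of disagreeing on a binary decision after $T$ rounds has order $1/T$. More recently, \cite{stochastic} studies the expected discrepancy of approximate agreement on complete graphs with random losses. These results concern agreement on one value. For a conserved sum, applying the two-party argument across a bipartition gives a time bound proportional to the amount of load moved, which can be too small by a factor of the diameter. To our knowledge, no sharp trade-off for a conserved sum on a general network has been given.

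This paper gives that trade-off. Let $\delta$ be the largest tolerated imbalance, $D$ the diameter, and $r^*$ the transport distance between the initial and the optimal schedule. Theorem~\ref{thm_time} shows that the best convergence time $T$ in the loss-free run satisfies
\begin{equation}\label{eq_main}
\frac{r^*}{\delta}-D\;\le\;T\;\le\;\Big\lceil\frac{r^*}{\delta}\Big\rceil+2D .
\end{equation}
The lower bound holds for every algorithm on every instance, and a single algorithm attains the upper bound on all instances. That algorithm is also nearly optimal whenever it is stopped, but it changes loads in rounds without any received packet. Theorem~\ref{thm_any} shows that algorithms which never do so, a class containing the discretized dynamics of \cite{source}, pay a factor of exactly $c^*=3.591\ldots$ for any-time termination. Theorem~\ref{thm_tv} and Corollary~\ref{cor_tv} treat time-varying networks.

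Several tools are borrowed. Our counters are the synchronizer of \cite{awerbuch}, and play the role of the levels in \cite{varghese}. Our cuts are the consistent cuts of \cite{chandy}. Shifting an execution by node potentials is familiar from clock synchronization \cite{halpern}. The constant $c^*$ and the averaging of shifted geometric sequences appear in the minimum latency problem \cite{goemans}, and the weighted sum in our proof that $c^*$ is necessary resembles the lower bound for online bidding in \cite{chrobak}.

\textit{Paper Organization:} The scheduling and loss models are set up in Section~\ref{sec_prob}, and the algorithms in Section~\ref{sec_alg}. Section~\ref{sec_analysis} contains the upper and lower bounds. Examples follow in Section~\ref{sec_ex} and conclusions in Section~\ref{sec_con}.

\textit{Notations:} $\one$ is the all-ones vector. Maxima and minima of vectors are taken entrywise, and $[s]_a^{a'}=\min\{\max\{s,a\},a'\}$. The number $c^*$ is the root of $c\ln c=c+1$.

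\section{Problem Formulation}\label{sec_prob}
The problem of \cite{source}, for $n\ge2$ nodes and box constraints $\Xi_i=[m_i,M_i]$, is
\begin{equation}\label{eq_opt}
\min_{x,y}\ \sum_{i=1}^n f_i(x_i)+g_i(y_i)\quad\text{s.t.}\quad y_1=\dots=y_n,\quad \one^\top x=b,\quad x_i\in\Xi_i .
\end{equation}
Here $x_i$ is the CPU load of node $i$ and $y_i$ is its copy of the ML parameters. Once the training data are placed, the boxes are fixed and the two parts of \eqref{eq_opt} separate. All-time feasibility concerns $x$, so we study that part. Our lower bounds allow any learning protocol to run alongside it.

\subsection{CPU Scheduling Model}
\begin{ass}\label{ass_cost}
Each $f_i$ is strictly convex and continuously differentiable on $\Xi_i$. The initial load $x_i^0$ is known only to node $i$, every $x^0\in\prod_i\Xi_i$ may occur, and the demand is $b=\one^\top x^0$.
\end{ass}
The \textit{input} of node $i$ is $(f_i,\Xi_i,x_i^0)$, and an \textit{instance} is a list of $n$ inputs. Write $F(x)=\sum_i f_i(x_i)$ and $\mc{X}=\{x\in\prod_i\Xi_i:\one^\top x=b\}$, and let $x^*$ minimize $F$ on $\mc{X}$. The CPU cost used in \cite{source}, for a server of capacity $\kappa_i$ and local demand $b_i$, is
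\begin{equation}\label{eq_cpu}
f_i(x_i)=\frac{(x_i-b_i)^2}{2\kappa_i}.
\end{equation}
The algorithms of Section~\ref{sec_alg} allow costs and boxes to be private. The lower bounds hold even if they are public.

\subsection{Packet-Loss Model}
\begin{ass}\label{ass_net}
In round $t=1,2,\dots$, node $i$ may send one packet of any size along each link $(i,j)$ of a directed link set $\mc{E}_t$. Any subset of the packets may be lost, and the sender is not notified. Acknowledgements are ordinary packets. The nodes know the round number and, unless stated otherwise, the link sets.
\end{ass}
Both assumptions are in force throughout. The \textit{view} of a node consists of its input and the packets it has received, with their senders and round numbers. An algorithm determines, from $i$, $t$ and the view of node $i$ after round $t$, the load $x_i(t)\in\Xi_i$ and the packets for round $t+1$. Initially $x(0)=x^0$. The \textit{loss-free run} is the run in which every packet arrives.

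An algorithm is \textit{$\delta$-feasible} if
\begin{equation}\label{eq_feas}
|\one^\top x(t)-b|\le\delta\quad\text{for every instance, loss pattern and round } t.
\end{equation}
It is \textit{message-driven} if $x_i(t)=x_i(t-1)$ whenever node $i$ receives nothing in round $t$.

\begin{rem}
All-time feasibility is the case $\delta=0$. If packets are dropped independently with a probability in $(0,1)$, every finite loss pattern has positive probability, so \eqref{eq_feas} is the same as an almost sure guarantee. A discretized Laplacian-gradient update that sums over the neighbours heard in the current round is message-driven, with or without quantization.
\end{rem}

\subsection{Transport Distance on Graphs}
Except in Lemma~\ref{lem_cut}, Theorem~\ref{thm_tv} and Corollary~\ref{cor_tv}, the network is a fixed strongly connected graph $\mc{G}$ with link set $\mc{E}$ and diameter $D$. An undirected edge is a pair of opposite links. Define
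\[
\mc{P}=\{u\in\mathbb{R}^n:\ u_j\le u_i+1\ \text{ for all }(i,j)\in\mc{E}\}.
\]
This set is convex, contains the constant vectors, and is closed under adding constants and taking maxima and minima. Two entries of any $u\in\mc{P}$ differ by at most $D$.

For $\one^\top d=0$, let $W(d)$ be the least total weight of nonnegative link flows with net inflow $d_i$ at each node $i$. Thus $W(x'-x)$ is the earth mover's distance from $x$ to $x'$, at unit cost per hop. Since $W$ is sublinear and positive for $d\ne0$,
\begin{equation}\label{eq_norm}
\nG{d}=\tfrac12\big(W(d)+W(-d)\big)
\end{equation}
is a norm on zero-sum vectors. It equals $W(d)$ on undirected graphs. We use two classical facts. The first is linear programming duality with total unimodularity.

\begin{lem}\label{lem_dual}\cite{schrijver}
If $\one^\top d=0$, then $W(d)=\max_{u\in\mc{P}}u^\top d$, and the maximum is attained at some $u\in\{0,\dots,D\}^n$.
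\end{lem}

\begin{lem}\label{lem_gale}\cite{gale}
Call a vertex set of a finite digraph closed if no arc enters it from outside. Let real numbers $e_v$ on the vertices sum to zero. There are nonnegative arc flows with net inflow $e_v$ at every $v$ if and only if $\sum_{v\in S}e_v\le0$ for every closed set $S$.
\end{lem}

For $r\ge0$, let $x^{[r]}$ be the unique minimizer of $F$ on $\{x\in\mc{X}:\nG{x-x^0}\le r\}$, and put
\[
\Phi(r)=F(x^{[r]}),\qquad r^*=\nG{x^*-x^0}.
\]
So $\Phi(r)$ is the best cost within a transport budget $r$. It is nonincreasing, and $x^{[r]}=x^*$ for $r\ge r^*$.

\section{The Proposed Networked Algorithm}\label{sec_alg}
Let $\delta>0$. Node $j$ keeps a counter $\ell_j$, initially zero. In every round it sends its counter and all inputs known to it. It then raises $\ell_j$ by one if it has received a packet in this round and every in-neighbour has, in this or an earlier round, reported a counter of at least $\ell_j$.

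Loads are functions of the counters. Given $p,p'\in\mc{X}$ and $d=p'-p$, let $u$ and $v$ be the maximizers of Lemma~\ref{lem_dual} for $d$ and $-d$, chosen by a rule common to all nodes. Set $\theta=(u+v)/2$, or simply $\theta=0$ if $\mc{G}$ is undirected. In both cases
\begin{equation}\label{eq_theta}
\theta\in\mc{P}\cap[0,D]^n,\qquad \theta^\top d=\tfrac12\big(W(d)-W(-d)\big).
\end{equation}
The \textit{ramp} from $p$ to $p'$ of real length $K>0$ is
\begin{equation}\label{eq_ramp}
R_i(s;p,p',K)=p_i+\frac{[s-\theta_i]_0^K}{K}\,d_i .
\end{equation}
It equals $p_i$ for $s\le0$ and $p_i'$ for $s\ge K+D$.

\subsection{Clock-Driven Solution}
Put $K_t=\min\{t-2D,\ r^*/\delta\}$. Node $i$ holds $x_i^0$ if $\ell_i(t)\le D$ or $K_t\le0$. Otherwise it sets
\begin{equation}\label{eq_clock}
x_i(t)=R_i\big(\ell_i(t)-D;\ x^0,\ x^{[\delta K_t]},\ K_t\big).
\end{equation}
All nodes switch to the new ramp together, because the switch depends only on the round number. If a termination time $T$ is known in advance, one may use $K_T$ in place of $K_t$ in every round. This variant is message-driven and produces the same $x(T)$.

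\subsection{Message-Driven Solution}
Suppose now that $\mc{G}$ is undirected and the termination time is unknown. Fix $c>c^*$. Choose an integer $N\ge1$ such that $\beta=(c^*)^{1/N}$ satisfies $c^*\beta<c$, and then $C>0$ such that
\begin{equation}\label{eq_C}
2k+5\le(c-c^*\beta)\,C\beta^k\quad\text{for all }k\ge0 .
\end{equation}
Put $r_{-1}=0$ and $p^{-1}=x^0$. For $k\ge0$ define
\begin{align*}
r_k&=C\delta D\beta^k, & p^k&=\frac1N\sum_{j=k}^{k+N-1}x^{[r_j]},\\
K^{(k)}&=c^*(r_k-r_{k-1})/\delta, & a_k&=c^*r_{k-1}/\delta+(2k+1)D .
\end{align*}
Then $a_0=D$ and $a_{k+1}=a_k+K^{(k)}+2D$. Node $i$ holds $x_i^0$ while $\ell_i(t)\le D$. Afterwards it sets
\begin{equation}\label{eq_msg}
x_i(t)=R_i\big(\ell_i(t)-a_k;\ p^{k-1},p^k,K^{(k)}\big)\quad\text{if } a_k<\ell_i(t)\le a_{k+1}.
\end{equation}
Each target $p^k$ averages $N$ schedules, so consecutive targets differ in only a $1/N$ share. Algorithm~\ref{alg_1} covers both solutions.

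\begin{algorithm}
\textbf{Input:} $\mc{G}$, $\delta$, and $(f_i,\Xi_i,x_i^0)$ at node $i$\;
\textbf{Initialization:} $\ell_i=0$, $x_i=x_i^0$\;
\For{$t=1,2,\dots$ until stopped}{
Send $\ell_i$ and all known inputs to the out-neighbours\;
Store the packets that arrive\;
If a packet arrived and all in-neighbours have reported at least $\ell_i$, raise $\ell_i$ by one\;
Set $x_i$ by the clock-driven rule \eqref{eq_clock} or by the message-driven rule \eqref{eq_msg}\;
}
\textbf{Return} $x_i$\;
\caption{$\delta$-feasible CPU scheduling at node $i$}\label{alg_1}
\end{algorithm}

\section{Analysis of Feasibility, Convergence and Optimality}\label{sec_analysis}
We begin by showing that Algorithm~\ref{alg_1} is well defined and $\delta$-feasible.

\begin{lem}\label{lem_count}
(\textbf{counters}) In every run, $\ell(t)\in\mc{P}$, and a node with counter at least $D$ knows all inputs. If every link delivers a packet in any $B$ consecutive rounds, then $\lfloor t/B\rfloor\le\ell_j(t)\le t$ for all $j$. In particular, $\ell(t)=t\one$ in the loss-free run.
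\end{lem}
\begin{proof}
Counters never decrease, and node $j$ reaches $s+1$ only after each in-neighbour has sent it a packet with counter at least $s$. This gives $\ell(t)\in\mc{P}$. By induction on $s$, it also shows that a node with counter $s$ knows the input of every node that has a path of length at most $s$ to it. Finally, suppose all counters are at least $s$. Within the next $B$ rounds each node hears from all its in-neighbours, and so reaches at least $s+1$.
\end{proof}

\begin{lem}\label{lem_feas}
(\textbf{all-time feasibility}) Both versions of Algorithm~\ref{alg_1} are $\delta$-feasible.
\end{lem}
\begin{proof}
A ramp stays between $p_i$ and $p_i'$, so it respects the boxes. We claim that
\begin{equation}\label{eq_rampfeas}
\Big|\sum_i R_i(\ell_i;p,p',K)-b\Big|\le\frac{\nG{p'-p}}{K}\quad\text{for every }\ell\in\mc{P}.
\end{equation}
Let $d=p'-p$ and $\ell'=\min\{\max\{\ell,\theta\},\theta+K\one\}$, which lies in $\mc{P}$. The left side of \eqref{eq_rampfeas} is $|(\ell'-\theta)^\top d|/K$. By Lemma~\ref{lem_dual}, $\ell'^\top d$ lies in $[-W(-d),W(d)]$. By \eqref{eq_norm} and \eqref{eq_theta}, this interval has midpoint $\theta^\top d$ and half-length $\nG{d}$. The claim follows.

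For the clock-driven rule with $K_t>0$, formula \eqref{eq_clock} also gives the load $x_i^0$ of a node with $\ell_i(t)\le D$. So \eqref{eq_rampfeas} applies to $\ell(t)-D\one$, and its right side is at most $\delta$. If $K_t\le0$, no load has moved.

For the message-driven rule, we first check that $\nG{p^k-p^{k-1}}\le\delta K^{(k)}$. For $k=0$, we have $\nG{p^0-x^0}\le r_{N-1}\le c^*r_0$. For $k\ge1$,
\begin{align*}
\nG{p^k-p^{k-1}}&=\tfrac1N\nG{x^{[r_{k+N-1}]}-x^{[r_{k-1}]}}\le\frac{c^*+1}{N}\,r_{k-1}\\
&=c^*r_{k-1}\ln\beta\le c^*(r_k-r_{k-1}),
\end{align*}
where we used $c^*+1=c^*\ln c^*$. Now fix a round. If no counter exceeds $D$, no load has moved. Otherwise choose $k$ with $a_k<\max_i\ell_i\le a_{k+1}$. All counters exceed $a_k-D$, which equals $a_{k-1}+K^{(k-1)}+D$ when $k\ge1$. Hence every node with $\ell_i\le a_k$ holds $p_i^{k-1}$. All loads are therefore given by the $k$-th ramp, and \eqref{eq_rampfeas} applies to $\ell-a_k\one$.
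\end{proof}

The next two lemmas concern an arbitrary $\delta$-feasible algorithm, with $\delta\ge0$. Fix an instance and a horizon $T\ge1$. For $0\le s\le T$, let $h_i(s)\in\Xi_i$ be the load of node $i$ at round $T$ if it receives the packets of the loss-free run in rounds $1,\dots,s$ and nothing afterwards. Put $h_i(-1)=x_i^0$. Then $h(T)$ is the loss-free schedule $x(T)$. If the algorithm is message-driven, $h(s)$ is the loss-free schedule $x(s)$ for all $0\le s\le T$.

A \textit{cut} is a vector $\ell\in\{-1,0,\dots,T\}^n$ such that $\ell_i\ge t-1$ whenever $1\le t\le\ell_j$ and $(i,j)\in\mc{E}_t$.

\begin{lem}\label{lem_cut}
(\textbf{balance on cuts}) For any link sets $\mc{E}_1,\dots,\mc{E}_T$ and any cut $\ell$, we have $|\sum_i h_i(\ell_i)-b|\le\delta$.
\end{lem}
\begin{proof}
Let $U=\{i:\ell_i=-1\}$. Change the initial load of each $i\in U$ to $m_i$, and deliver a packet to node $j$ in round $t$ exactly when $t\le\ell_j$.

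For $0\le t\le\ell_j$, node $j$ has the same view after round $t$ as in the loss-free run of the original instance. This holds for $t=0$ because $j\notin U$. For $t\ge1$, every $i$ with $(i,j)\in\mc{E}_t$ has $\ell_i\ge t-1$. By induction it sends its original packet, and that packet is delivered.

At round $T$, each $j\notin U$ therefore holds $h_j(\ell_j)$. Applying \eqref{eq_feas} to the modified instance gives
\[
\sum_{j\notin U}\big(h_j(\ell_j)-x_j^0\big)+\sum_{i\in U}\big(x_i(T)-m_i\big)\le\delta .
\]
The second sum is nonnegative, and the first equals $\sum_ih_i(\ell_i)-b$. Using $M_i$ in place of $m_i$ gives the lower bound $-\delta$.
\end{proof}

\begin{lem}\label{lem_speed}
(\textbf{speed limit}) Let $u,v\in\mc{P}\cap\{0,\dots,\Lambda\}^n$ with $\Lambda\ge1$, and let $-1\le s\le T$. Then
\[
(u-v)^\top\big(h(T)-h(s)\big)\le2\delta\,(T-s+\Lambda-1).
\]
\end{lem}
\begin{proof}
For integers $k$, put $\hat h_i(k)=h_i([k]_s^T)$. The vectors $[k\one+u]_s^T$ and $[k\one+v]_s^T$ are integer points of $\mc{P}$, so they are cuts. Lemma~\ref{lem_cut} yields
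\begin{equation}\label{eq_twocuts}
\sum_i\big(\hat h_i(k+u_i)-\hat h_i(k+v_i)\big)\le2\delta .
\end{equation}
Sum \eqref{eq_twocuts} over the $T-s+\Lambda-1$ values $k=s+1-\Lambda,\dots,T-1$. For each $a\in\{1,\dots,\Lambda\}$,
\begin{align*}
\sum_k\big(\hat h_i(k+a)-\hat h_i(k+a-1)\big)&=\hat h_i(T-1+a)-\hat h_i(s-\Lambda+a)\\
&=h_i(T)-h_i(s).
\end{align*}
So node $i$ contributes $(u_i-v_i)(h_i(T)-h_i(s))$ to the total.
\end{proof}

\begin{theorem}\label{thm_time}
(\textbf{optimal convergence time}) Let $\mc{G}$ be strongly connected, and consider any instance.

\noindent(a) The loss-free run of every $\delta$-feasible algorithm satisfies, for all $T\ge1$ and $p\in\mc{X}$,
\begin{equation}\label{eq_lower}
\nG{p-x^0}\le\delta(T+D)+\tfrac D2\lVert p-x(T)\rVert_1 .
\end{equation}
In particular, $x(T)=x^*$ requires $\delta(T+D)\ge r^*$. Moreover, with $L_0=\max_i\max_{\Xi_i}|f_i'|$,
\begin{equation}\label{eq_costlower}
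F(x(T))\ge\Phi\big(\delta(T+\tfrac32D)\big)-L_0\delta .
\end{equation}
(b) For $\delta>0$, the loss-free run of the clock-driven solution satisfies
\[
F(x(t))=\Phi\big(\delta(t-2D)\big)\quad\text{for all }t\ge2D .
\]
If every link delivers a packet in any $B$ consecutive rounds, then $x(t)=x^*$ for all $t\ge B(\lceil r^*/\delta\rceil+2D)$.
\end{theorem}
\begin{proof}
(a) Let $u$ and $v$ be the maximizers of Lemma~\ref{lem_dual} for $p-x^0$ and $x^0-p$. Then
\[
2\nG{p-x^0}=(u-v)^\top\big(x(T)-x^0\big)+(u-v)^\top\big(p-x(T)\big).
\]
Lemma~\ref{lem_speed} with $s=-1$ and $\Lambda=D$ bounds the first term by $2\delta(T+D)$. The second is at most $D\lVert p-x(T)\rVert_1$. This gives \eqref{eq_lower}.

Since $\sum_im_i\le b\le\sum_iM_i$, the surplus or deficit of $x(T)$ can be removed within the boxes. This produces $p\in\mc{X}$ with $\lVert p-x(T)\rVert_1\le\delta$. Then $F(x(T))\ge F(p)-L_0\delta$, and \eqref{eq_lower} gives \eqref{eq_costlower}.

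(b) If $K_t>0$ and all counters are at least $K_t+2D$, the ramp \eqref{eq_clock} is complete and $x(t)=x^{[\delta K_t]}$. The same identity is trivial when $K_t=0$. In the loss-free run the counters equal $t\ge K_t+2D$, and $x^{[\delta K_t]}=x^{[\delta(t-2D)]}$. In the last claim, $K_t=r^*/\delta$, and Lemma~\ref{lem_count} shows that all counters are at least $K_t+2D$.
\end{proof}

Taking $B=1$ gives \eqref{eq_main}. Taking $\delta=0$ in \eqref{eq_lower} gives $x(T)=x^0$, which is the two-generals impossibility in this setting.

\begin{rem}\label{rem_robust}
The lower bound survives three changes of the model.
\begin{enumerate}
\item Suppose the algorithm is randomized, with $\mathbb{E}|\one^\top x(t)-b|\le\delta$ for every instance and every fixed loss pattern. Run the proof of Lemma~\ref{lem_cut} for each random seed and take expectations. Then \eqref{eq_lower} holds for $\mathbb{E}\,x(T)$, and by convexity \eqref{eq_costlower} holds for $\mathbb{E}\,F(x(T))$.
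\item Suppose $b$ is announced to all nodes. Cuts with $\ell\ge0$ need no change of inputs, so Lemma~\ref{lem_speed} still holds for $s\ge0$. Distance is then measured from $h(0)$, the schedule that the nodes adopt without hearing from each other.
\item For a message-driven algorithm, the loads $h_i(\ell_i)$ are already in place once round $\max_i\ell_i$ has ended. The cuts used in Lemma~\ref{lem_speed} lie in $\mc{P}$. So for these algorithms the lower bounds hold even if no link ever loses more than $D$ consecutive packets.
\end{enumerate}
\end{rem}

\begin{rem}
The cost $r^*/\delta$ is not caused by limited bandwidth. On an undirected network, a node whose counter exceeds $D$ need not send inputs any more, since its neighbours know them. Neighbouring counters differ by at most one, so it suffices to send $\ell_i$ modulo $3$. Three levels of the quantizer in \cite{source} can carry all further traffic.
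\end{rem}

By Theorem~\ref{thm_time}, $\Phi(\delta t)$ is essentially the best cost available at round $t$, and a message-driven algorithm achieves it if $t$ is known in advance. The next theorem gives the price of not knowing $t$.

\begin{theorem}\label{thm_any}
(\textbf{price of any-time termination})

\noindent(a) For every $c>c^*$ there is a constant $C'$, depending only on $c$, with the following property. On every connected undirected network, for every instance and every $\delta>0$, the loss-free run of the message-driven solution satisfies
\[
F(x(t))\le\Phi(\delta t/c)\quad\text{for all }t\ge C'D .
\]
(b) For every $0<c<c^*$ and $Q\ge1$ there are a tree, an instance with costs \eqref{eq_cpu}, and $\delta_0>0$ with the following property. If $0<\delta<\delta_0$, the loss-free run of every message-driven $\delta$-feasible algorithm satisfies
\[
F(x(t))>Q\,\Phi(\delta t/c)\quad\text{for some }t\ge c/\delta .
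\]
\end{theorem}
\begin{proof}
(a) Take $C'=c^*C+3$, so that $a_1=C'D$. Let $a_{k+1}\le t<a_{k+2}$ with $k\ge0$. Since $\theta=0$ and all counters equal $t$, the schedule $x(t)$ lies on the segment from $p^k$ to $p^{k+1}$. It is thus a convex combination of schedules $x^{[r_j]}$ with $j\ge k$, and $F(x(t))\le\Phi(r_k)$. By \eqref{eq_C},
\[
\delta t<\delta a_{k+2}=c^*\beta r_k+(2k+5)\delta D\le c\,r_k .
\]
Hence $\Phi(r_k)\le\Phi(\delta t/c)$.

(b) \textit{The instance.} Attach $J$ paths of lengths $1,\dots,J$ to a centre, so that $n=1+J(J+1)/2$. Call the far end of the path of length $k$ tip $k$. All boxes are $[0,1]$, the centre starts with load $1$, and the other nodes start with load $0$. In \eqref{eq_cpu} take $b_i=0$, with capacity $A^k$ at tip $k$ and capacity $1$ elsewhere. The parameters $J\ge2$ and $A>1$ are chosen at the end. Moving the whole load to tip $j$ shows that $\Phi(j)\le1/(2A^j)$.

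Put $t_j=\lceil cj/\delta\rceil$, and suppose that $F(x(t_j))\le Q\,\Phi(\delta t_j/c)$ for $j=1,\dots,J$. Then $F(x(t_j))\le Q/(2A^j)$. Every node other than tips $j,\dots,J$ has capacity at most $A^{j-1}$, so at round $t_j$ it holds at most $\eta=\sqrt{Q/A}$. For $0\le j\le J+1$, let $\pi_k^j$ be the load of tip $k$ at round $t_j$ if $1\le j\le k$, and zero otherwise. Feasibility gives
\begin{equation}\label{eq_mass}
\sum_k\pi_k^j\ge1-\delta-n\eta\qquad(1\le j\le J).
\end{equation}

\textit{Movement allowed by the speed limit.} Fix $1\le j\le J$, and choose $\sigma_k\in\{\pm1\}$ with $\sigma_k(\pi_k^j-\pi_k^{j-1})\ge0$. For a node $i$ on path $k$, let $z_i$ be $\sigma_k$ times its distance from the centre, and let $z_i=0$ at the centre. Apply Lemma~\ref{lem_speed} with $u=J\one+z$, $v=J\one-z$, $\Lambda=2J$, $s=t_{j-1}$ and $T=t_j$. The algorithm is message-driven and $t_j-t_{j-1}\le c/\delta+1$, so
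\[
z^\top\big(x(t_j)-x(t_{j-1})\big)\le c+2J\delta .
\]
At either round, the loads not recorded in $\pi$ contribute at most $nJ\eta$ in absolute value to $z^\top x$. Therefore
\begin{equation}\label{eq_move}
\sum_kk\,|\pi_k^j-\pi_k^{j-1}|\le c+2J\delta+2nJ\eta\qquad(1\le j\le J).
\end{equation}

\textit{Movement forced by the costs.} Define $\omega_1=1$, $\omega_j=1/(j-1)$ for $j\ge2$, and $\nu_j=\ln(\omega_j/\omega_{j+1})\ge0$. Then $\sum_{j=1}^J\nu_j=\ln J$ and $\sum_{j=1}^J\omega_j\le2+\ln J$. We claim that for each tip $k$,
\begin{equation}\label{eq_tip}
\sum_{j=1}^{J+1}\omega_j\,k\,|\pi_k^j-\pi_k^{j-1}|\ \ge\ c^*\sum_{j=1}^J\nu_j\pi_k^j .
\end{equation}
Each side is the integral over $\lambda>0$ of the same expression for the indicator sequence of $\{j:\pi_k^j>\lambda\}$. This set lies in $\{1,\dots,k\}$, and both expressions add over its maximal intervals. So it suffices to treat the indicator of an interval $\{j_1,\dots,j_2\}$ with $1\le j_1\le j_2\le k$. Put $\xi=\omega_{j_1}/\omega_{j_2+1}$. Since $k\,\omega_{j_2+1}\ge1$,
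\[
k(\omega_{j_1}+\omega_{j_2+1})\ge1+\xi\ge c^*\ln\xi=c^*\sum_{j=j_1}^{j_2}\nu_j .
\]
The middle inequality holds because $1+\xi-c^*\ln\xi$ is minimized at $\xi=c^*$, where it vanishes. This establishes \eqref{eq_tip}.

\textit{Comparison.} Sum \eqref{eq_tip} over $k$. The terms with $j=J+1$ contribute $\pi_J^J\le1$. With \eqref{eq_mass} and \eqref{eq_move} we obtain
\[
(c+2J\delta+2nJ\eta)(2+\ln J)+1\ \ge\ c^*(1-\delta-n\eta)\ln J .
\]
Choose $J$ with $c(2+\ln J)+1<c^*\ln J$. The displayed inequality then fails for large $A$ and all sufficiently small $\delta$, which is a contradiction.
\end{proof}

We turn to arbitrary link sets $\mc{E}_1,\dots,\mc{E}_T$, with no connectivity requirement. The time-expanded graph has a source $o$, a sink $o'$, and vertices $(i,t)$ for $0\le t\le T$. Its arcs are $o\to(i,0)$, $(i,T)\to o'$, and $(i,t-1)\to(j,t)$ whenever $i=j$ or $(i,j)\in\mc{E}_t$.

A \textit{shipping plan} is a pair of arc functions $0\le\varphi\le\psi$ with three properties:
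\begin{enumerate}
\item $\psi$ is a flow of value $2\delta$ from $o$ to $o'$, conserved at every $(i,t)$;
\item the values of $\varphi$ on the arcs leaving $o$ sum to $\delta$;
\item with $e_{i,t}$ the net inflow of $\varphi$ at $(i,t)$, the stock $x_i^0+\sum_{t\le s}e_{i,t}$ lies in $\Xi_i$ for all $i$ and $0\le s\le T$.
\end{enumerate}
The plan \textit{ends at} the vector of stocks for $s=T$. One may picture carriers of total capacity $2\delta$ that start half full and travel along the links, with $\psi$ as their capacity and $\varphi$ as their cargo.

\begin{theorem}\label{thm_tv}
(\textbf{reachable schedules}) Fix link sets $\mc{E}_1,\dots,\mc{E}_T$, an instance, and $\delta\ge0$. Some $\delta$-feasible algorithm has $x(T)=p$ in its loss-free run on this instance if and only if some shipping plan ends at $p$.
\end{theorem}
\begin{proof}
Every vertex lies on a path from $o$ to $o'$. So the closed sets, apart from the empty set and the whole graph, are exactly the sets $S_\ell=\{o\}\cup\{(i,t):t\le\ell_i\}$ with $\ell$ a cut.

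Given an algorithm, put $e_{i,t}=h_i(t)-h_i(t-1)$. By Lemma~\ref{lem_cut}, $|\sum_{(i,t)\in S_\ell}e_{i,t}|\le\delta$ for every cut. Prescribe net inflows $-\delta$ at $o$, $e_{i,t}$ at $(i,t)$, and the value at $o'$ that makes the total zero. Lemma~\ref{lem_gale} provides $\varphi\ge0$ with these inflows. The same argument with $-e_{i,t}$ in place of $e_{i,t}$ provides $\varphi'\ge0$. Then $\psi=\varphi+\varphi'$ is a flow of value $2\delta$. The stocks are $h_i(s)\in\Xi_i$, and the plan ends at $h(T)=p$.

Conversely, take a plan for the given instance. A node whose input differs from its input in that instance sets $\ell_i=-1$, sends nothing, and keeps its initial load. Every other node starts with $\ell_i=0$. In round $t\le T$, a node with $\ell_i=t-1$ sends a token on its outgoing links. It moves to $\ell_i=t$ if tokens arrive on all its incoming links in $\mc{E}_t$. After each round, a node with $\ell_i\ge0$ holds its stock for $s=\ell_i$. Nothing changes after round $T$.

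The vector $\ell$ is always a cut. The imbalance is $\sum_{(i,t)\in S_\ell}e_{i,t}$, which equals $\delta$ minus the total of $\varphi$ on the arcs leaving $S_\ell$. Since $S_\ell$ is closed, the total of $\psi$ on these arcs is $2\delta$. The imbalance therefore lies in $[-\delta,\delta]$. In the loss-free run of the given instance all counters reach $T$, so $x(T)=p$.
\end{proof}

The algorithm in this proof is tailored to the instance and the link sets. In \cite{source} the switching signal is unknown, and only connectivity in every round is assumed. The worst case over that class is also sharp.

\begin{cor}\label{cor_tv}
Suppose the link sets are unknown but strongly connected in every round. Let $\delta>0$ and $\mu=\frac12\lVert x^*-x^0\rVert_1$. One $\delta$-feasible algorithm reaches $x^*$ within $(n-1)(\lceil\mu/\delta\rceil+2)$ rounds in every loss-free run. For each $\mu>0$ there are an undirected network and an instance on which every $\delta$-feasible algorithm needs at least $(n-1)(\mu/\delta-1)$ rounds.
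\end{cor}
\begin{proof}
Run the clock-driven solution for the complete graph, where $D=1$ and $r^*=\mu$. Simulate each of its rounds by flooding all packets for $n-1$ rounds, and treat those that have not arrived as lost. Loads change only at the ends of these blocks, so Lemma~\ref{lem_feas} applies. Without losses, a packet reaches a new node in every round until all nodes have it. Theorem~\ref{thm_time}(b) then gives the upper bound.

For the lower bound, take a fixed path with boxes $[0,\mu]$ and initial load $\mu$ at one end. In \eqref{eq_cpu} take $b_i=\mu$ at the other end and $b_i=0$ elsewhere. Then $D=n-1$ and $r^*=(n-1)\mu$, and Theorem~\ref{thm_time}(a) applies.
\end{proof}

\section{Illustrative Examples}\label{sec_ex}
Both examples are exact calculations with $f_i(x_i)=x_i^2/2$ and $\Xi_i=[0,1]$.

\textbf{Two servers:} Start from $x^0=(1,0)$, and discretize the dynamics of \cite{source} with a small step $\alpha>0$. A node that hears its neighbour $j$ adds $\alpha(q(x_j)-q(x_i))$ to its load. Here $q(0)=0$, and for $x>0$ the quantizer $q$ rounds $\ln x$ to the nearest multiple of $\rho$. Suppose only the packets from node $2$ to node $1$ are lost. Then $x_1$ stays at $1$, while $x_2$ grows by at least $\alpha(1-e^{-\rho})$ per round until it reaches $e^{-\rho/2}$. For small $\rho$ the imbalance becomes almost the whole demand, however small the step. By \eqref{eq_main}, limiting the imbalance to $\delta$ costs between $1/(2\delta)-1$ and $\lceil1/(2\delta)\rceil+2$ rounds.

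\textbf{Placement of the load:} Let $n$ be a multiple of $4$. Half of the servers start with load $1$ and the rest with load $0$, so $x^*=\frac12\one$. Table~\ref{tab_ex} lists $r^*$ for two placements. On a ring, the two placements have the same Laplacian spectrum, the same initial cost gap and the same amount of load to move. Yet their optimal times differ by a factor tending to $n/4$ as $\delta\to0$.

\begin{table}[h]
\centering
\caption{Transport distance $r^*$. The optimal time is $r^*/\delta+O(D)$.}\label{tab_ex}
\begin{tabular}{|l|c|c|c|}
\hline
Network & $D$ & Alternate servers loaded & Consecutive servers loaded\\
\hline
Complete & $1$ & $n/4$ & $n/4$\\
Ring & $n/2$ & $n/4$ & $n^2/16$\\
Path & $n-1$ & $n/4$ & $n^2/8$\\
Directed ring & $n-1$ & $n/4$ & $n^2/8$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec_con}
\subsection{Concluding Remarks}
The exact all-time feasibility of \cite{source} cannot be extended to unreported packet loss by any algorithm that moves load. With a tolerance $\delta$, the network can move $\delta$ units of load-times-distance per round in the norm \eqref{eq_norm}, up to a start-up of $O(D)$ rounds. This rate is optimal on every instance, for directed and undirected networks alike. With clock-driven updates, any-time termination costs nothing further. With message-driven updates on undirected networks, it costs a worst-case factor of $3.591\ldots$ in time.

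\subsection{Future Directions}
Our algorithms collect all inputs at every node before moving any load. It remains open whether the rate $\delta$ can be approached by nodes that exchange only marginal costs and do not know the topology. Also, if outages have a known maximum length, clock-driven nodes can flood their inputs and switch to $x^*$ together. The lower bound for general algorithms therefore needs long outages, although the one for message-driven algorithms does not (Remark~\ref{rem_robust}). We have not determined the trade-off for message-driven algorithms under outages shorter than $D$, or for guarantees that hold only with high probability under random losses.

\end{document}
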